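# Which Dimension Governs Model Multiplicity in Prediction Intervals? A Phase Transition for Every Convex Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearly optimal models can disagree, so an interval that accommodates all of them may be wider than a conformal interval around one. Nguyen et al. [2026] found the loss tolerance at which this happens for almost unpenalized ridge regression with isotropic Gaussian features and $p<n$. We find it for least squares with any convex penalty or constraint, under Gaussian design of any covariance and dimension. The threshold is $\varepsilon^\star=q^2(1/\mathrm{df}-1/n)$, where $q$ is the conformal half-width and $\mathrm{df}$ is the observed number of degrees of freedom. For fits with bounded risk and approximation error, the formula holds when $\mathrm{df}\gg n^{2/3}$ and $n-\mathrm{df}\gg n^{1/2}$. Its relative error is $O_P(n^{-1/2})$ when $\mathrm{df}/n$ stays away from $0$ and $1$. A counterexample shows that the condition $\mathrm{df}\gg n^{2/3}$ cannot be weakened. We also settle the conjecture of Nguyen et al. on non-Gaussian ridge regression: it holds when quadratic forms of the features concentrate, and it fails for general sub-Gaussian vectors.

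## 1 INTRODUCTION

Split conformal prediction [Vovk et al., 2005, Lei et al., 2018] builds an interval around one fitted model. The Rashomon set [Breiman, 2001, Semenova et al., 2022] collects all models whose objective is within $\varepsilon$ of the minimum. Nguyen et al. [2026, Theorem 4] showed that covering the predictions of all these models costs asymptotically no extra width until $\varepsilon$ reaches $\sigma^2z_{1-\alpha/2}^2/p$. Their theorem assumes $X\sim\mathcal N(0,I_p)$, Gaussian noise, $p/n\to\gamma\in(0,1)$, and a ridge penalty of size $O(1/n)$. Its proof starts from the fact that the Rashomon set is an ellipsoid, which is false for the lasso, the nuclear norm, or a shape constraint. We therefore ask:

> *Is there still a sharp threshold when the Rashomon set has no closed form, and what takes the place of the dimension?*

We answer both parts. Our contributions are: (1) a formula for the range of predictions over the Rashomon set of any convex penalty (Theorem 3); (2) a phase transition at $q^2(1/\mathrm{df}-1/n)$, with error rates, for arbitrary covariance and dimension and non-Gaussian noise (Theorem 4); (3) extensions to non-Gaussian features, with a counterexample to the sub-Gaussian conjecture as stated (Theorem 6); (4) a lower bound showing that the formula can fail whenever $\mathrm{df}=O(n^{2/3})$ (Theorem 7).

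The main difficulty is that $\mathrm{df}$ is a derivative at the observed data, whereas the Rashomon set reaches models a finite distance away. We determine how far this derivative remains informative, without assuming smoothness or strong convexity.

## 2 RELATED WORK

**Rashomon sets and hacking intervals.** Coker et al. [2021] computed prediction ranges over nearly optimal least-squares models, and Semenova et al. [2022] described the ridge ellipsoid. Fox et al. [2026] study prediction bands for smooth, $\ell_2$-penalized objectives through the Hessian ellipsoid. To our knowledge, Nguyen et al. [2026] give the only previous threshold theorem comparing such ranges with conformal width. We analyze their procedure unchanged. Its score is that of Romano et al. [2019], truncated at zero.

**Degrees of freedom and leave-one-out analysis.** The divergence of the fit goes back to Stein [1981]. For strongly convex penalties and $p\asymp n$, Bellec and Shen [2022] relate $\mathrm{df}/(n-\mathrm{df})$ to the covariance-weighted trace of a generalized inverse Hessian. The effect of deleting one observation is studied by Rahnama Rad and Maleki [2020] and Bellec [2025, 2026]. These results suggest our formula in the proportional regime.

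The closest technique is Bellec [2025, Proposition 2.1], which uses rotational invariance to show that all leverages are near $\mathrm{df}/n$ under Gaussian design and noise. We borrow that idea and combine it with a spherical counterpart of the second-order Stein formula [Bellec and Zhang, 2021]. We also vary the label of an added point, as in full conformal prediction [Lei, 2019]. Our problem requires control of this whole path, including labels far outside the range of the data.

**Non-Gaussian designs.** Concentration of quadratic forms is a standard condition in random matrix theory [Bai and Zhou, 2008, Yaskov, 2015], and scale mixtures are a standard obstruction [El Karoui, 2009]. Zhang et al. [2026] study convex regularization with non-Gaussian data. Theorem 6 shows what the condition and the obstruction imply for Rashomon intervals.

## 3 PROBLEM FORMULATION

### 3.1 SETUP AND NOTATION

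Observations are i.i.d. copies of $(X,Y)$, where
$$Y=\theta^{\star\top}X+\xi,\qquad \mathbb E[XX^\top]=\Sigma\succ0,\qquad \xi\perp X .$$
The noise has a fixed density $f$ that is bounded, continuous and positive, and $\mathbb E\xi^2=\sigma^2<\infty$. The training set $\mathcal S$ has size $n$, design $\mathbf X\in\mathbb R^{n\times p}$, responses $\mathbf y$ and noise vector $\boldsymbol\xi$. There are also $n_{\rm cal}\to\infty$ calibration points and a test point $(X_0,Y_0)$. The level $\alpha\in(0,1)$ is fixed.

Let $g:\mathbb R^p\to[0,\infty]$ be deterministic, proper, closed and convex, and put
$$J(\theta)=n^{-1}\|\mathbf y-\mathbf X\theta\|^2+g(\theta).$$
We assume that $J$ almost surely has bounded sublevel sets, and let $\hat\theta$ be a measurable minimizer. All of $p,\Sigma,\theta^\star,g$ may depend on $n$.

**Definition 1 (Rashomon Intervals).** Let $\mathcal R(\varepsilon)=\{\theta:J(\theta)\le J(\hat\theta)+\varepsilon\}$. The half-widths and mean width of the Rashomon prediction interval are
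$$h_\pm(x)=\max_{\theta\in\mathcal R(\varepsilon)}\pm x^\top(\theta-\hat\theta),\qquad \bar W(\varepsilon)=\mathbb E[h_+(X_0)+h_-(X_0)\mid\mathcal S].$$
For calibration residuals $e_i=Y_i-\hat\theta^\top X_i$ and $k=\lceil(1-\alpha)(n_{\rm cal}+1)\rceil$, let $\Delta$ be the $k$th smallest of the scores $\max\{0,\,e_i-h_+(X_i),\,-e_i-h_-(X_i)\}$. The calibrated interval is
$$\mathrm{RPI}_\alpha(x)=[\hat\theta^\top x-h_-(x)-\Delta,\ \hat\theta^\top x+h_+(x)+\Delta].$$

Split conformal prediction uses the half-width $\hat q$, the $k$th smallest $|e_i|$. Its population version $q$ is the $(1-\alpha)$-quantile of $|Y_0-\hat\theta^\top X_0|$ given $\mathcal S$. Tolerances may depend on $\mathcal S$.

**Definition 2 (Effective Dimension).** Let $\mathrm{df}=\operatorname{tr}[\partial(\mathbf X\hat\theta)/\partial\mathbf y]\in[0,n]$, which exists almost surely. Set
$$p_{\rm eff}=\frac{\mathrm{df}}{1-\mathrm{df}/n},\qquad \bar h=\sqrt{\varepsilon\,p_{\rm eff}},\qquad \omega=\frac{n^2}{\mathrm{df}^{3/2}(n-\mathrm{df})}.$$

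The quantity $\omega$ will be our error rate. It tends to zero exactly when $\mathrm{df}\gg n^{2/3}$ and $n-\mathrm{df}\gg n^{1/2}$. It has order $n^{-1/2}$ when $\mathrm{df}/n$ stays away from $0$ and $1$.

We write $U=O_P(V)$ when $|U|$ is at most $V$ times a tight sequence. With $\|u\|_\Sigma^2=u^\top\Sigma u$, we use two conditions:

- **(A1)** $\rho:=\|\hat\theta-\theta^\star\|_\Sigma=O_P(1)$.
- **(A2)** $\inf_\theta\{\|\theta-\theta^\star\|_\Sigma^2+g(\theta)\}=O(1)$.

Under Gaussian design, (A1) says that the conformal width stays bounded. It follows from (A2) if in addition $p/n\to\gamma<1$. Condition (A2) holds if $g(\theta^\star)=O(1)$, or if $g(0)=0$ and $\|\theta^\star\|_\Sigma=O(1)$.

### 3.2 THE CENTRAL QUESTION

Define the crossover $\varepsilon_\times=\inf\{\varepsilon:\bar W(\varepsilon)\ge2q\}$. We want to locate $\varepsilon_\times$ from observable quantities and to describe $\mathrm{RPI}_\alpha$ on each side of it.

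## 4 RASHOMON PREDICTION INTERVALS FOR CONVEX PENALTIES

We measure how far the half-widths are from $\bar h$ by
$$\mathcal E(\varepsilon)=\mathbb E\big[\,|h_+(X_0)-\bar h|+|h_-(X_0)-\bar h|\ \big|\ \mathcal S\big].\tag{1}$$

**Theorem 3 (Rashomon Width).** *Assume $X\sim\mathcal N(0,\Sigma)$, (A1) and (A2). There are $\mathcal S$-measurable $C_n=O_P(1)$ such that, with probability tending to one,*
$$\mathcal E(\varepsilon)\le C_n\,\omega\,(1+\bar h)^2\tag{2}$$
*simultaneously for all $\varepsilon>0$ with $C_n\,\omega\,(1+\bar h)\le1$.*

The proof is in Appendix A.1.

**Relation to prior work.** For ridge regression, $h_\pm(x)=\sqrt{\varepsilon\,x^\top\hat\Sigma^{-1}x}$, where $\hat\Sigma=\mathbf X^\top\mathbf X/n+\lambda I$ [Nguyen et al., 2026, Theorem 3]. A general Rashomon set is not symmetric about $\hat\theta$ and does not scale as $\sqrt\varepsilon$. Theorem 3 shows that both properties reappear along a random test direction.

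## 5 THE PHASE TRANSITION

**Theorem 4 (Phase Transition for Convex Penalties).** *Assume $X\sim\mathcal N(0,\Sigma)$, (A1), (A2), and $\omega\to0$ in probability. Put*
$$\varepsilon^\star=\frac{q^2}{p_{\rm eff}}=q^2\Big(\frac1{\mathrm{df}}-\frac1n\Big).\tag{3}$$

- *(i) Location: $\varepsilon_\times=\varepsilon^\star(1+O_P(\omega))$.*
- *(ii) Sub-critical regime: if $\varepsilon\le\varepsilon^\star$, the endpoints of $\mathrm{RPI}_\alpha(X_0)$ are within $O_P(\omega+n_{\rm cal}^{-1/2})$ of the split-conformal endpoints.*
- *(iii) Super-critical regime: if $\varepsilon\ge\varepsilon^\star$ and $\omega\sqrt{\varepsilon/\varepsilon^\star}\to0$ in probability, then $\bar W(\varepsilon)/2$ and both calibrated half-widths $h_\pm(X_0)+\Delta$ equal*
$$\sqrt{\varepsilon\,p_{\rm eff}}\,\Big(1+O_P\big(\omega\sqrt{\varepsilon/\varepsilon^\star}+n_{\rm cal}^{-1/2}\big)\Big).$$
- *(iv) Estimation: $\hat q^2(1/\mathrm{df}-1/n)=\varepsilon_\times(1+O_P(\omega+n_{\rm cal}^{-1/2}))$.*

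**Remark 5 (Comparison and Sharpness).** Consider the setting of Nguyen et al., with the scaling $\|\theta^\star\|=O(\sqrt p)$ used in their proof. Then $\mathrm{df}=p-O_P(1)$, and their Lemma 13 gives $q^2\to\sigma^2z_{1-\alpha/2}^2/(1-\gamma)$. Thus (3) recovers their threshold.

When $\mathrm{df}/n$ stays away from $0$ and $1$, parts (ii) and (iii) cover every $\varepsilon=o(1)$. The rate $n^{-1/2}$ in (2) is then optimal at $\varepsilon\asymp\varepsilon^\star$. Indeed, for least squares $h_\pm(X_0)^2/(n\varepsilon)$ is a ratio of independent $\chi^2_p$ and $\chi^2_{n-p+1}$ variables, so it fluctuates on that scale.

*Proof sketch.* Add $X_0$ to the training set with a variable label. Its fitted value is the proximal map of the objective profiled along $X_0$. Rotational invariance and an identity on the sphere show that this map has slope close to $\mathrm{df}/n$ over a long interval. The profile is therefore nearly quadratic, which gives Theorem 3. A quantile perturbation bound then shows that the calibrated half-widths are close to $\max\{q,\bar h\}$. Appendix A.2 gives the details.

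**Interpretation.** The ambient dimension does not appear in (3). For the lasso, $\mathrm{df}$ is almost surely the number $\hat s$ of selected variables [Tibshirani and Taylor, 2012], so the threshold is $q^2(1/\hat s-1/n)$. This holds even though the Rashomon set contains models that use unselected variables.

The estimate in (iv) needs neither $\Sigma$ nor $\sigma$, and it is invariant under linear reparametrization. The estimate $\hat q^2/\operatorname{tr}(\hat\Sigma^{-1})$ recommended by Nguyen et al. lacks this invariance. For least squares, doubling the features multiplies it by four and changes no interval.

## 6 NON-GAUSSIAN DESIGNS

Nguyen et al. conjectured that the ridge transition persists for sub-Gaussian designs with general $\Sigma$, with effective dimension $\tilde p=\operatorname{tr}(\Sigma\hat\Sigma^{-1})$. The corresponding threshold is $q^2/\tilde p$. Write $X=\Sigma^{1/2}Z$ and consider the condition
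$$\operatorname{Var}(Z^\top MZ)\le K\|M\|_F^2\quad\text{for every symmetric }M,\tag{Q}$$
with $K$ independent of $n$. It holds for independent centered coordinates with bounded fourth moments, and for laws with bounded Poincaré constant.

**Theorem 6 (Non-Gaussian Designs).**

- *(a) Ridge, any dimension. Let $g=\lambda\|\cdot\|^2$. Assume (Q), (A1), $\tilde p\to\infty$ in probability and $\tilde p=O_P(n)$. Then Theorem 4(i)–(iii) hold with $\tilde p$ in place of $p_{\rm eff}$ and $\tilde p^{-1/2}$ in place of $\omega$. Part (iii) holds for all $\varepsilon\ge\varepsilon^\star$, with relative error $O_P(\tilde p^{-1/2}+n_{\rm cal}^{-1/2})$.*
- *(b) Any convex penalty, $p<n$. Assume (Q), (A2) and $\xi\sim\mathcal N(0,\sigma^2)$. Suppose that for a constant $c_0>0$, with probability tending to one, $\sum_{i<n}Z_iZ_i^\top\succeq c_0nI$ and $\mathrm{df}\ge c_0n$. Then Theorem 4(i)–(iv) hold for $\varepsilon=O_P(\varepsilon^\star)$, with each error term replaced by $o_P(1)$.*
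- *(c) Sub-Gaussianity is insufficient. There is an isotropic, uniformly sub-Gaussian design with $p/n\to\gamma\in(0,1)$ for which least squares has $\varepsilon_\times=(25/16+o_P(1))\,q^2/\tilde p$. Moreover, for any $\varepsilon\asymp1/p$, with probability at least $1/2-o(1)$ the calibrated half-width differs from $\hat q$ by at least $\frac12\sqrt{\varepsilon\tilde p}\asymp1$.*

The proof is in Appendix B.1. The eigenvalue condition in (b) holds for $p/n\to\gamma\in(0,1)$ and i.i.d. coordinates from a fixed centered law with finite fourth moment [Bai and Yin, 1993]. In (c), the interval fails to match split conformal at every constant multiple of $1/p$, so changing the constant in the threshold cannot repair the conjecture.

## 7 DEGREES-OF-FREEDOM LOWER BOUND

For ridge regression, a diverging effective dimension is enough. General convex penalties need more.

**Theorem 7 (Necessity of $\mathrm{df}\gg n^{2/3}$).** *Let $D_n\to\infty$ be integers with $D_n\le Kn^{2/3}$. There is a seminorm penalty, with standard Gaussian design and noise, such that (A1) and (A2) hold and, with probability tending to one,*
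$$\mathrm{df}=D_n\qquad\text{and}\qquad \frac{\varepsilon_\times}{\varepsilon^\star}\le\min\Big\{1-c,\ \frac{C\,D_n}{n^{2/3}}\Big\}.$$
*Here $c>0$ depends only on $(K,\alpha)$, and $C$ depends only on $\alpha$.*

The proof is in Appendix B.2. The construction uses a group of variables that narrowly misses selection. The group adds nothing to $\mathrm{df}$, but a tolerance of order $n^{-2/3}$ lets it change predictions by a constant.

## 8 CONCLUSION

Under Gaussian design, one observable formula gives the tolerance at which multiplicity starts to widen prediction intervals, for every convex penalty. The requirement $\mathrm{df}\gg n^{2/3}$ is optimal over this class. Concentration of quadratic forms can replace Gaussianity for ridge regression in any dimension, and for general penalties when $p<n$. Sub-Gaussian tails alone cannot.

## A FULL PROOFS FOR MAIN THEOREMS

We use three classical facts.

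- **Proximal maps** [Moreau, 1965]. For proper closed convex $\psi$, the map $\operatorname{prox}_\psi(w)=\arg\min_v\{\psi(v)+\frac12\|w-v\|^2\}$ is 1-Lipschitz and is the gradient of a convex function. Its Jacobian, where it exists, is therefore symmetric with spectrum in $[0,1]$. The minimum value has gradient $w-\operatorname{prox}_\psi(w)$.
- **Bochner's formula** [Petersen, 2016]. On a sphere of dimension $j$ and radius $R$, with intrinsic derivatives,
$$\int(\operatorname{tr}\nabla^2F)^2=\int\|\nabla^2F\|_F^2+\frac{j-1}{R^2}\int\|\nabla F\|^2 .$$
By density of smooth functions in $W^{2,2}$, this holds whenever $\nabla F$ is Lipschitz.
- **Borell's lemma** [Borell, 1974]. If $\nu$ is a seminorm, $X$ is Gaussian and $\mathbb P(\nu(X)\le t)\ge3/4$, then $\mathbb E\,\nu(X)^3\le Ct^3$ for an absolute constant $C$.

### A.1 PROOF OF THEOREM 3 (RASHOMON WIDTH)

Write $d=\mathrm{df}/n$. Constants $C$ depend only on $\sigma$ and the bound in (A2).

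For $\mathbf G\in\mathbb R^{N\times p}$ and $w\in\mathbb R^N$, let $P_{\mathbf G}(w)$ be the value of $\mathbf G(\theta-\theta^\star)$ at a minimizer of
$$\tfrac12\|w-\mathbf G(\theta-\theta^\star)\|^2+\tfrac n2g(\theta).\tag{4}$$
Since $g\ge0$, boundedness of the sublevel sets of (4) does not depend on $w$. It is preserved by adding a row or by multiplying $\mathbf G$ on the left by an orthogonal matrix $O$. When it holds, $P_{\mathbf G}$ is the proximal map of the proper closed convex function $v\mapsto\min\{\frac n2g(\theta):\mathbf G(\theta-\theta^\star)=v\}$. Moreover,
$$P_{O\mathbf G}(Ow)=OP_{\mathbf G}(w),\qquad \mathrm{df}=\operatorname{tr}\nabla P_{\mathbf X}(\boldsymbol\xi).\tag{5}$$

**Lemma 8 (Rotations).** *Let $\mathbf G$ have $N\in\{n,n+1\}$ independent $\mathcal N(0,\Sigma)$ rows. For $w$ with $R=\|w\|\ge\sigma\sqrt{n/2}$, put*
$$u=w/R,\qquad P=P_{\mathbf G}(w),\qquad H=\nabla P_{\mathbf G}(w),\qquad c=w^\top P/R^2 .$$
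*Then $\mathbb E\|P\|^2\le CR^2$. For almost every such $w$, the matrix $H$ exists almost surely, and for each fixed unit vector $v\perp w$ the variables*
$$v^\top P/R,\qquad v^\top Hu,\qquad v^\top Hv-c,\qquad \operatorname{tr}(H)/N-c$$
*have second moments at most $C/n$.*

*Proof.* Choose $\theta_0$ with $\|\theta_0-\theta^\star\|_\Sigma^2+g(\theta_0)\le C$. Optimality gives
$$\|w-P\|^2\le\|w-\mathbf G(\theta_0-\theta^\star)\|^2+ng(\theta_0).$$
The right side has mean at most $R^2+CN$, which proves the first claim.

By Rademacher's theorem and Fubini, $H$ exists almost surely for almost every $w$. Since $O\mathbf G$ has the law of $\mathbf G$, (5) shows that the set of these $w$ is rotation invariant. Fix one of them.

If $Ow=w$, then $(OP,OHO^\top)$ has the law of $(P,H)$. We may therefore take $v$ uniform on the unit sphere of $w^\perp$ and independent of $\mathbf G$. Let $j=N-1$, let $\Pi$ project onto $w^\perp$, and put $H_\perp=\Pi H\Pi$. Averaging over $v$ gives
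$$\mathbb E_v(v^\top P)^2\le\frac{\|P\|^2}j,\qquad \mathbb E_v(v^\top Hu)^2\le\frac1j,\qquad \mathbb E_v\Big(v^\top Hv-\frac{\operatorname{tr}H_\perp}j\Big)^2\le\frac{2\|H_\perp\|_F^2}{j(j+2)}\le\frac2j .$$
Also $|\operatorname{tr}(H)/N-\operatorname{tr}(H_\perp)/j|\le1/N$. It remains to compare $\operatorname{tr}(H_\perp)/j$ with $c$.

For fixed $\mathbf G$, restrict a potential of $P_{\mathbf G}$ to the sphere of radius $R$. Its intrinsic gradient is $\Pi P$, and its intrinsic Hessian is $H_\perp-c\Pi$ almost everywhere. Apply Bochner's formula and take expectations over $\mathbf G$. Each expected integrand is constant on the sphere by (5). Since $|c|\le\|P\|/R$,
$$\mathbb E(\operatorname{tr}H_\perp-jc)^2=\mathbb E\|H_\perp-c\Pi\|_F^2+\frac{j-1}{R^2}\mathbb E\|\Pi P\|^2\le j\Big(2+\frac{3\,\mathbb E\|P\|^2}{R^2}\Big)\le Cj .$$
Dividing by $j^2$ finishes the proof. ∎

Define the profile of the objective along $X_0$ by
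$$\psi(v)=\tfrac n2\min\{J(\theta)-J(\hat\theta):X_0^\top(\theta-\hat\theta)=v\},\qquad \mu=\operatorname{prox}_\psi .\tag{6}$$
The function $\psi$ is closed, convex and nonnegative, and $\psi(0)=0$. Its sublevel set $\{\psi\le n\varepsilon/2\}$ is $[-h_-(X_0),h_+(X_0)]$.

**Lemma 9 (Response to an Added Label).** *On the event $\|\boldsymbol\xi\|^2\ge n\sigma^2/2$, there is $\Xi=\Xi(\mathcal S,X_0)\ge1$ with $\mathbb E[\Xi^{3/2}\mid\mathcal S]=O_P(1)$ such that, for all $L\ge1$,*
$$\sup_{|a|\le L}|\mu(a)-da|\le\Xi\,L\big(\sqrt{L/n}+L^2/n\big).$$

*Proof.* Condition on $\boldsymbol\xi$. Let $\mathbf G$ be $\mathbf X$ with the row $X_0^\top$ appended. Put $w_s=(\boldsymbol\xi,s)$ and $m(s)=e^\top P_{\mathbf G}(w_s)$, where $e$ is the last coordinate vector. Write $R,u,P,H,c(s)$ for the quantities of Lemma 8 at $w_s$. Since $\boldsymbol\xi$ has a density, that lemma almost surely applies at $\boldsymbol\xi$, and at $w_s$ for almost every $s$.

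Let $s_0=X_0^\top(\hat\theta-\theta^\star)$. Comparing (4) with (6) gives $\mu(a)=m(s_0+a)-s_0$. At $s=s_0$, the vector $\hat\theta$ fits the added point exactly and still minimizes (4). Hence
$$P_{\mathbf G}(w_{s_0})=(P_{\mathbf X}(\boldsymbol\xi),s_0).\tag{7}$$

The Lipschitz property gives $\sup_s|c(s)|\le c_*:=1+\|P_{\mathbf G}(w_0)\|/\|\boldsymbol\xi\|$. Decompose $e=(s/R)u+\beta v$, where $v\perp w_s$ is a unit vector and $\beta^2=1-s^2/R^2$. Both $m$ and $c$ are locally Lipschitz, and for almost every $s$,
$$m'(s)=e^\top He,\qquad c'(s)=\frac{s\,(u^\top Hu-c(s))+\beta\,v^\top P+\beta R\,v^\top Hu}{R^2}.$$
Set $U(s)=\sqrt n\,\big(|v^\top Hv-c(s)|+2|v^\top Hu|+|v^\top P|/R\big)$. As $R^2\ge n\sigma^2/2$,
$$|m'(s)-c(s)|\le\frac{Cs^2}n+\frac{U(s)}{\sqrt n},\qquad |c'(s)|\le\frac Cn\big(c_*|s|+U(s)\big).\tag{8}$$

Let $c_{\rm tr}=\boldsymbol\xi^\top P_{\mathbf X}(\boldsymbol\xi)/\|\boldsymbol\xi\|^2$ and
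$$V=c_*+\sqrt n\,|d-c_{\rm tr}|+\int_{\mathbb R}U(s)(1+|s|)^{-3/2}\,ds .$$
Lemma 8 and Minkowski's inequality give $\mathbb E[V^2\mid\boldsymbol\xi]\le C$.

Now take $T\ge\max\{1,|s_0|\}$, so that $\int_{-T}^TU\le3VT^{3/2}$. By (8), $|c(s)-c(s_0)|\le CVT^2/n$ on $[-T,T]$. By (7),
$$|c(s_0)-c_{\rm tr}|=\frac{s_0^2\,|1-c(s_0)|}{\|\boldsymbol\xi\|^2}\le\frac{CVT^2}n .$$
Combining these bounds with (8) and $|c_{\rm tr}-d|\le V/\sqrt n$ yields
$$\int_{-T}^T|m'(s)-d|\,ds\le CV\Big(\frac{T^{3/2}}{\sqrt n}+\frac{T^3}n\Big).$$

Choose $T=L(1+|s_0|)$ and $\Xi=CV(1+|s_0|)^3$. The claimed inequality follows because $\mu(0)=0$. Markov's inequality gives $\mathbb E[V^2\mid\mathcal S]=O_P(1)$, and $s_0\mid\mathcal S\sim\mathcal N(0,\rho^2)$. The moment bound on $\Xi$ follows from Hölder's inequality and (A1). ∎

**Lemma 10 (Inversion).** *Let $\psi:\mathbb R\to[0,\infty]$ be closed and convex with $\psi(0)=0$, and let $\mu=\operatorname{prox}_\psi$. Let $d\in(0,1)$, $\tau=d(1-d)$, $a_0\ge0$ and $r>0$. Suppose $|\mu(a)-da|\le\tau r$ on $[0,a_0+5r]$. Then $h=\sup\{v:\psi(v)\le\tau a_0^2/2\}$ satisfies $|h-da_0|\le6dr$.*

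*Proof.* The formula for the gradient of the minimum value gives
$$\psi(\mu(a))=\int_0^a(t-\mu(t))\,dt-\tfrac12(a-\mu(a))^2 .$$
Therefore $|2\psi(\mu(a))/\tau-a^2|\le4ra+r^2$ on $[0,a_0+5r]$.

At $a=a_0+5r$, this gives $\psi(\mu(a))>\tau a_0^2/2$. The sublevel set is an interval containing $0$, and $\mu(a)\ge0$. Hence $h\le\mu(a)\le da_0+6dr$.

If $a_0\ge2r$, then $a=a_0-2r$ gives $\psi(\mu(a))\le\tau a_0^2/2$, so $h\ge\mu(a)\ge da_0-3dr$. Otherwise $h\ge0>da_0-2dr$. ∎

*Proof of Theorem 3.* The event in Lemma 9 has probability tending to one. Put $A=\mathbb E[\Xi^{3/2}\mid\mathcal S]^{2/3}\ge1$ and $\ell=1+\bar h$, and suppose $240A\omega\ell\le1$. Set
$$a_0=\bar h/d,\qquad L=2\ell/d,\qquad r=6\,\Xi\,\omega\ell L .$$
Then $\tau a_0^2=n\varepsilon$. Since $\omega=n^{-1/2}d^{-3/2}(1-d)^{-1}$,
$$\frac{\sqrt{L/n}+L^2/n}{\tau}\le\sqrt{2\ell}\,\omega+4\ell^2\omega^2\le6\omega\ell .$$
Lemma 9 thus gives $|\mu(a)-da|\le\tau r$ on $[0,L]$. On the event $E=\{60\,\Xi\,\omega\ell\le1\}$ we have $a_0+5r\le L$, and Lemma 10 yields
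$$|h_+(X_0)-\bar h|\le72\,\Xi\,\omega\ell^2 .\tag{9}$$
In particular, $h_+(X_0)\le3\ell$ on $E$.

Markov's inequality gives $\mathbb P(E^c\mid\mathcal S)\le(60A\omega\ell)^{3/2}\le1/8$. Since $h_-(x)=h_+(-x)$, the two half-widths have the same conditional law. The seminorm $\max\{h_+,h_-\}$ is therefore at most $3\ell$ with conditional probability at least $3/4$. Borell's lemma and Hölder's inequality give
$$\mathbb E\big[|h_+(X_0)-\bar h|\,\mathbf 1_{E^c}\mid\mathcal S\big]\le C\ell\,\mathbb P(E^c\mid\mathcal S)^{2/3}\le CA\omega\ell^2 .$$
Together with (9), this proves (2) with $C_n$ a sufficiently large constant multiple of $A$. The bound is simultaneous in $\varepsilon$ because $\Xi$ does not depend on $\varepsilon$. ∎

### A.2 PROOF OF THEOREM 4 (PHASE TRANSITION)

The next lemma does not use Gaussianity.

**Lemma 11 (Calibration).** *Assume (A1). Then $q+1/q=O_P(1)$ and $\hat q=q+O_P(n_{\rm cal}^{-1/2})$. For any $\mathcal S$-measurable $\bar h\ge0$, with $\mathcal E$ defined by (1),*
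$$h_\pm(X_0)+\Delta=\max\{q,\bar h\}+O_P(\mathcal E+n_{\rm cal}^{-1/2}).$$

*Proof.* Let $F$ be the distribution function of the absolute test residual given $\mathcal S$. The bound on $f$ and Chebyshev's inequality give
$$\frac{1-\alpha}{2\|f\|_\infty}\le q\le\frac{\sigma+\rho}{\sqrt\alpha}.$$
Since $|X_0^\top(\hat\theta-\theta^\star)|\le2\rho$ with conditional probability at least $3/4$, on $[0,q+1]$ we have
$$F'\ge f_*:=\tfrac34\min_{|y|\le q+1+2\rho}f(y),\qquad 1/f_*=O_P(1).$$

Let $G$ be the distribution function of a score given $\mathcal S$, and let $\hat G$ be its empirical version. Conditioning also on the features gives $|G(t)-F(\bar h+t)|\le\|f\|_\infty\mathcal E$ for $t\ge0$. By the Dvoretzky–Kiefer–Wolfowitz inequality,
$$\zeta:=\frac{\|f\|_\infty\mathcal E+\|\hat G-G\|_\infty+|k/n_{\rm cal}-(1-\alpha)|}{f_*}=O_P(\mathcal E+n_{\rm cal}^{-1/2}).$$

Suppose $\zeta<1$. Then $\hat G((q-\bar h)_++\zeta)\ge k/n_{\rm cal}$, while $\hat G(t)<k/n_{\rm cal}$ for $0\le t<q-\bar h-\zeta$. Thus $|\Delta-(q-\bar h)_+|\le\zeta$. The same argument with $h_\pm=\bar h=0$ proves the claim about $\hat q$.

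If $\zeta\ge1$, then $0\le\Delta\le\hat q$ gives $|\Delta-(q-\bar h)_+|\le\zeta\max\{q,\hat q\}$. Finally, $h_\pm(X_0)=\bar h+O_P(\mathcal E)$ by Markov's inequality. ∎

*Proof of Theorem 4.* Note that $\bar h=q\sqrt{\varepsilon/\varepsilon^\star}$ and $|\bar W(\varepsilon)-2\bar h|\le\mathcal E(\varepsilon)$.

**Part (i).** Put $t=C_n\omega(1+2q)^2/q=O_P(\omega)$ and $\varepsilon_\pm=(1\pm t)^2\varepsilon^\star$. With probability tending to one, $t<1$ and Theorem 3 gives $\mathcal E(\varepsilon_\pm)\le qt$. Then $\bar W(\varepsilon_-)<2q<\bar W(\varepsilon_+)$. Monotonicity of $\bar W$ gives $\varepsilon_-\le\varepsilon_\times\le\varepsilon_+$.

**Part (ii).** Here $\bar h\le q$, so $\mathcal E=O_P(\omega)$. Apply Lemma 11.

**Part (iii).** Here $\bar h\ge q$ and $\omega(1+\bar h)=o_P(1)$. Theorem 3 gives $\mathcal E/\bar h=O_P(\omega\sqrt{\varepsilon/\varepsilon^\star})$. Apply Lemma 11 again.

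**Part (iv).** Combine (i) with $\hat q/q=1+O_P(n_{\rm cal}^{-1/2})$. ∎

## B NON-GAUSSIAN AND LOWER-BOUND PROOFS

We use two further facts.

- **Gaussian singular values** [Davidson and Szarek, 2001]. The singular values of a standard Gaussian matrix with side lengths $a\le b$ lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$.
- **Second-order Stein formula** [Bellec and Zhang, 2021]. For $z\sim\mathcal N(0,I_p)$ and Lipschitz $\phi:\mathbb R^p\to\mathbb R^p$,
$$\mathbb E(z^\top\phi-\operatorname{div}\phi)^2=\mathbb E\|\phi\|^2+\mathbb E\operatorname{tr}[(\nabla\phi)^2].$$

### B.1 PROOF OF THEOREM 6 (NON-GAUSSIAN DESIGNS)

**Part (a).** Let $M=\Sigma^{1/2}(n\hat\Sigma)^{-1}\Sigma^{1/2}$ and $\kappa=\operatorname{tr}M=\tilde p/n$. Draw two fresh copies $Z,Z'$ and set
$$Q=Z^\top MZ,\qquad Q'=Z'^\top MZ',\qquad B=Z^\top MZ'.$$
Let $H$ be the ridge hat matrix of all $n+2$ points, with regularizer $n\lambda I$ and the fresh points indexed by $1,2$. By the Woodbury identity, its leading $2\times2$ block is
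$$I-\begin{pmatrix}1+Q&B\\B&1+Q'\end{pmatrix}^{-1}.$$
Consequently $H_{11}\le Q$ and $|B|\le|H_{12}|(1+Q)(1+Q')$.

Since $0\preceq H\preceq I$, we have $\sum_jH_{1j}^2\le H_{11}$. Exchangeability gives $\mathbb E[H_{12}^2/H_{11}]\le1/(n+1)$, with $0/0=0$. Also $Q,Q'=O_P(\kappa)$ and $\kappa=O_P(1)$. Hence $B^2=O_P(\kappa/n)$.

Now $\mathbb E[B^2\mid\mathcal S]=\|M\|_F^2$, and two applications of (Q) give
$$\mathbb E[B^4\mid\mathcal S]\le(K+1)\,\mathbb E[(Z^\top M^2Z)^2\mid\mathcal S]\le(K+1)^2\|M\|_F^4 .$$
By the Paley–Zygmund inequality, $B^2\ge\|M\|_F^2/2$ with conditional probability at least $1/(4(K+1)^2)$. It follows that $\|M\|_F^2=O_P(\kappa/n)$.

For $X_0=\Sigma^{1/2}Z$ we have $h_\pm(X_0)=\sqrt{n\varepsilon Q}$. Take $\bar h=\sqrt{\varepsilon\tilde p}$. The inequality $|\sqrt{Q/\kappa}-1|\le|Q/\kappa-1|$ and (Q) give, for all $\varepsilon$,
$$\mathcal E(\varepsilon)/\bar h\le2\sqrt K\,\|M\|_F/\kappa=O_P(\tilde p^{-1/2}).$$
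The argument of Appendix A.2 applies with this bound in place of (2).

**Part (b).** A linear reparametrization reduces to $\Sigma=I$. Let $\Gamma=\mathbf X^\top\mathbf X$. The hypotheses force $p\le n$, and the event
$$\Omega=\{\Gamma\succeq c_0nI,\ \|X_0\|^2\le2n\}$$
has probability tending to one. We work on $\Omega$. The first comparison in the proof of Lemma 8 gives $\|\mathbf X(\hat\theta-\theta^\star)\|=O_P(\sqrt n)$, so (A1) holds. Define
$$T(b)=\arg\min_u\big\{\tfrac12u^\top\Gamma u-b^\top u+\tfrac n2g(\theta^\star+u)\big\}.$$
The map $w\mapsto\Gamma^{1/2}T(\Gamma^{1/2}w)$ is proximal. Thus $T$ is Lipschitz, and its Jacobian $A$ satisfies $0\preceq A\preceq\Gamma^{-1}$ where it exists.

From now on put $b=\mathbf X^\top\boldsymbol\xi$, so that $\hat\theta-\theta^\star=T(b)$ and $b\mid\mathbf X\sim\mathcal N(0,\sigma^2\Gamma)$. Let $\kappa=\mathbb E[\operatorname{tr}A(b)\mid\mathbf X]\le1/c_0$.

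*Step 1: concentration at $b$.* Write $b=\sigma\Gamma^{1/2}z$. Let $\phi(z)$ be $\sigma^{-1}\Gamma^{-1/2}T(\sigma\Gamma^{1/2}z)$ minus its mean given $\mathbf X$. Then $\operatorname{div}\phi=\operatorname{tr}A(b)$, and $\phi$ is $\eta$-Lipschitz with $\eta=1/(c_0n)$.

The Gaussian Poincaré inequality gives $\mathbb E\|\phi\|^2\le p\eta^2$ and $\operatorname{Var}(z^\top\phi)\le4p\eta^2$. The second-order Stein formula gives $\mathbb E(z^\top\phi-\operatorname{div}\phi)^2\le2p\eta^2$. Hence $\operatorname{Var}(\operatorname{tr}A(b)\mid\mathbf X)=O(1/n)$. By (Q), the variance of $X_0^\top A(b)X_0$ given $\mathcal S$ is also $O(1/n)$.

*Step 2: shifting $b$.* Define
$$Q(t)=X_0^\top A(b+tX_0)X_0,\qquad D(t)=|Q(t)-\kappa|+|\operatorname{tr}A(b+tX_0)-\kappa| .$$
Almost surely these exist for almost every $t$, and Step 1 shows $D(0)=o_P(1)$.

Given $(\mathbf X,X_0)$, the likelihood ratio of $b+tX_0$ to $b$ has second moment $\exp(t^2X_0^\top\Gamma^{-1}X_0/\sigma^2)$, which is bounded on $\Omega$ for fixed $t$. Cauchy–Schwarz therefore gives $D(t)=o_P(1)$ for each $t$. Since $D$ is bounded on $\Omega$, dominated convergence gives
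$$\int_{-t_0}^{t_0}D(t)\,dt=o_P(1)\quad\text{for every fixed }t_0.\tag{10}$$

Put $\varphi(t)=X_0^\top(T(b+tX_0)-T(b))=\int_0^tQ$. This value minimizes $\psi(v)-tv$, so $\mu(t+\varphi(t))=\varphi(t)$. As $\varphi(t)$ has the sign of $t$, (10) implies
$$\mu(a)=\frac{\kappa}{1+\kappa}\,a+o_P(1)\quad\text{uniformly on bounded intervals.}\tag{11}$$

*Step 3: identifying the slope.* Add $(X_0,Y_0)$ to the sample, keeping the penalty $\frac n2g$. Let $\xi_0$ be its noise and $t$ its residual after refitting. Then $t+\varphi(t)=\xi_0-s_0$, where $s_0=X_0^\top T(b)$. The left side has slope in $[1,1+2/c_0]$. Hence $t=O_P(1)$, and $t$ has a bounded density given $(\mathcal S,X_0)$. By (10), $D(t)=o_P(1)$ at this random point.

The map for the enlarged sample satisfies $\tilde T(w)=T(w-X_0X_0^\top\tilde T(w))$. Differentiating at the observed data gives
$$\tilde A=A-\frac{AX_0X_0^\top A}{1+Q(t)},\qquad A=A(b+tX_0).$$
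Thus $\operatorname{tr}\tilde A=\operatorname{tr}A+O(1/n)$, and the added point has leverage
$$\frac{Q(t)}{1+Q(t)}=\frac{\operatorname{tr}\tilde A}{1+\operatorname{tr}\tilde A}+o_P(1).$$
Set $\tilde A=0$ if the enlarged Gram matrix is singular. The leverage and the fraction on the right lie in $[0,1]$, so their difference tends to zero in $L^1$. The fraction is symmetric in the observations. By exchangeability, it also approximates the average leverage.

The hypotheses allow this argument with the first $n-1$ points as the sample and the $n$th as the added point. Together with Step 1 for the full sample, it gives
$$d=\frac{\operatorname{tr}A(b)}{1+\operatorname{tr}A(b)}+o_P(1)=\frac\kappa{1+\kappa}+o_P(1).$$

*Step 4: conclusion.* Now $d$ is bounded away from $0$ and $1$ with probability tending to one, and $\varepsilon=O_P(1/n)$. Apply (11) and Lemma 10 to $\psi(v)$ and $\psi(-v)$. This gives $h_\pm(X_0)=\bar h+o_P(1)$.

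Since $J(\theta)-J(\hat\theta)\ge c_0\|\theta-\hat\theta\|^2$, we also have $\mathbb E[h_\pm(X_0)^2\mid\mathcal S]\le\varepsilon p/c_0=O_P(1)$. Cauchy–Schwarz then gives $\mathcal E(\varepsilon)=o_P(1)$. Using this at $(1\pm\delta)\varepsilon^\star$ for each fixed $\delta\in(0,1)$ proves (i). Lemma 11 gives the other parts.

**Part (c).** Let $X=\zeta N$, where $N\sim\mathcal N(0,I_p)$ and $\zeta$ is independent and uniform on $\{1/5,7/5\}$. Then $X$ is isotropic and uniformly sub-Gaussian, and $\mathbb E\zeta=4/5$.

The matrix $\hat\Sigma$ lies between $1/25$ and $49/25$ times a Gaussian sample covariance. Its spectrum therefore lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Hence (A1) holds, $\tilde p\asymp n$, and $\|\hat\Sigma^{-1}\|_F=O_P(\sqrt n)$.

The variance formula for Gaussian quadratic forms now shows that $h_\pm(X_0)/\sqrt{\varepsilon\tilde p}-\zeta_0$ has conditional $L^1$ norm $o_P(1)$. This ratio does not depend on $\varepsilon$. Thus $\bar W(\varepsilon)=(8/5+o_P(1))\sqrt{\varepsilon\tilde p}$ for all $\varepsilon$, which gives the value of $\varepsilon_\times$.

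The variable $\zeta_0$ is independent of $(\mathcal S,\Delta,\hat q)$. The two possible values of $\zeta_0\sqrt{\varepsilon\tilde p}+\Delta$ are $\frac65\sqrt{\varepsilon\tilde p}$ apart, so one of them is at least $\frac35\sqrt{\varepsilon\tilde p}$ from $\hat q$. That value has conditional probability $1/2$. ∎

### B.2 PROOF OF THEOREM 7 (LOWER BOUND)

Write $D=D_n$, $p_2=n^3$ and $z=z_{1-\alpha/2}$. Take $\theta=(\theta_1,\theta_2)\in\mathbb R^D\times\mathbb R^{p_2}$, $\theta^\star=0$, and
$$\tfrac n2g(\theta)=\Lambda\sqrt{p_2}\,\|\theta_2\|,\qquad \Lambda=\sqrt{n-D}\,(1+n^{-2/5}).$$
Condition (A2) is immediate. The statements below hold with probability tending to one.

*The fit.* Let $\mathbf r$ be the least-squares residual from regressing $\mathbf y$ on the first block $\mathbf X_1$. Then $\|\mathbf r\|=\sqrt{n-D}\,(1+O_P(n^{-1/2}))$. The singular values of the second block $\mathbf X_2$ are $\sqrt{p_2}\,(1+O_P(1/n))$. Hence $\|\mathbf X_2^\top\mathbf r\|<\Lambda\sqrt{p_2}$.

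The optimality conditions show that $\hat\theta_2=0$ and that $\hat\theta_1$ is the least-squares fit, for all responses near $\mathbf y$. So $\mathrm{df}=D$ and $\rho^2=O_P(D/n)$. It follows that (A1) holds, and that $q\to z$ and $D\varepsilon^\star\to z^2$ in probability.

*Nearly optimal models.* Fix $t>0$ and let $\beta=(t^2/n)^{1/3}$. With $\mathbf X_2^+$ the pseudoinverse, consider
$$\theta=\hat\theta+(\delta,\ \beta\mathbf X_2^+\mathbf r+v),\qquad v\in\ker\mathbf X_2,\quad\|v\|\le t/\sqrt{p_2}.$$
The residual is $(1-\beta)\mathbf r-\mathbf X_1\delta$, a sum of orthogonal vectors. Also $v\perp\mathbf X_2^+\mathbf r$. With $\eta=2n^{-2/5}$,
$$\tfrac n2g(\theta)\le(1+\eta)\|\mathbf r\|\sqrt{\beta^2\|\mathbf r\|^2+t^2}\le(1+\eta)\Big(\beta\|\mathbf r\|^2+\frac{t^2}{2\beta}\Big).$$
Using $\|\mathbf r\|^2\le2n$, we obtain for large $n$
$$\tfrac n2\big(J(\theta)-J(\hat\theta)\big)\le\tfrac12\|\mathbf X_1\delta\|^2+2\eta\beta n+\beta^2n+\frac{t^2}\beta\le\tfrac12\|\mathbf X_1\delta\|^2+3t^{4/3}n^{1/3}.$$

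*The width.* Fix $a\ge0$ and set $\varepsilon=a^2/D+6t^{4/3}n^{-2/3}$. Then $\mathcal R(\varepsilon)$ contains a translate of the product of the ellipsoid $\{\delta:\|\mathbf X_1\delta\|^2/n\le a^2/D\}$ and the ball of admissible $v$.

The ellipsoid has mean width $2a+o_P(1)$, because $D\to\infty$ and $\mathbf X_1^\top\mathbf X_1/n-I\to0$ in operator norm in probability. The ball has dimension $p_2-n$ and mean width $2t+o(1)$. Widths add over products, so $\bar W(\varepsilon)\ge2(a+t)-o_P(1)$. Whenever $a+t>z$, we conclude that
$$D\varepsilon_\times\le a^2+6t^{4/3}Dn^{-2/3}.$$

Taking $a=0$ and $t=2z$ gives $\varepsilon_\times/\varepsilon^\star\le CDn^{-2/3}$. Taking $a=z-t/2$ gives $D\varepsilon_\times\le(z-t/2)^2+6Kt^{4/3}$. This is strictly below $z^2$ for a sufficiently small fixed $t$, which proves the bound $1-c$. ∎

## C OPEN RESEARCH DIRECTIONS

- Theorem 7 settles the lower limit on $\mathrm{df}$. We do not know whether the condition $n-\mathrm{df}\gg\sqrt n$ near interpolation is optimal.
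- For general convex penalties and non-Gaussian features, we treat only $p<n$ and obtain no rate.
- The rotation argument relies on squared loss. Robust and logistic losses need a different method.
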